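\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\prob}[1]{\mathrm{Prob}\left[#1\right]}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Zb}{\overline{\mathcal{Z}}}
\newcommand{\Xf}{\mathcal{X}_{\mathrm{f}}}
\newcommand{\Vf}{V_{\mathrm{f}}}
\newcommand{\Jind}{J_{\mathrm{ind}}}
\newcommand{\Jcase}{J_{\mathrm{case}}}
\newcommand{\Jint}{J_{\mathrm{int}}}
\newcommand{\one}{\mathbf{1}}

\title{Stochastic predictive control with an optimized initial state: unbounded cost ratio to indirect feedback, and a remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
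\begin{document}
\maketitle

\begin{abstract}
Stochastic model predictive control (SMPC) can let the optimizer move the nominal initial state towards the measured state. This enlarges the feasible set of indirect feedback SMPC and has lowered the cost in published examples. We determine how the two closed loops can compare for linear systems with Gaussian disturbances and quadratic cost. In a two-state problem with a sufficiently slow disturbance, every nontrivial set of interpolation factors, with any fixed penalty and any horizon, has a larger average cost than indirect feedback, and the ratio is unbounded over the problem parameters. Any problem with positive definite cost and compact nominal constraints around the origin has a small extension on which indirect feedback controls the plant as before, while interpolation is arbitrarily close to the linear tube controller in cost. We deduce that the known bound by the tube controller is the only general relation between the two costs. We then propose a quadratic program with one more scalar variable. For bounded nominal corrections and a contractive terminal set, it satisfies the chance constraints with unchanged tightening and is on average no worse than indirect feedback. Its cost involves conditional expectations, and we bound the loss from estimating them by simulation.
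\end{abstract}

\section{Introduction}
Stochastic model predictive control (SMPC) minimizes an expected cost subject to chance constraints~\cite{kouvaritakis}. With unbounded disturbances, the measured state may leave the feasible set. The constraints are therefore imposed on a nominal trajectory, and one has to decide where this trajectory starts. Design choices of this kind are usually ranked by the size of the feasible set, while the quantity of interest is the closed-loop cost. This paper studies the relation between the two.

\subsubsection*{Related work}
The \emph{case distinction} approach starts the nominal trajectory at either the measurement or the previous prediction~\cite{farina,hewing18}. \emph{Indirect feedback} always uses the previous prediction~\cite{hewing20}. K\"ohler and Zeilinger~\cite{koehler} and, independently, Schl\"uter and Allg\"ower~\cite{schlueter22} optimize over the segment between the two points. This \emph{interpolation} has since been used in, e.g., \cite{schlueter23,mark,pan}.

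With a common cost and tightening, the three feasible sets are nested, and all three schemes are on average no worse than the tube controller~\cite[Prop.~5]{koehler}. In the main example of~\cite{koehler}, interpolation has the lowest cost of the three and indirect feedback the highest, which is attributed to the added flexibility. To our knowledge, it has remained open whether this ranking holds in general, or at least up to a constant factor.

Existing comparisons concern schemes that are not nested in this way. In~\cite{hewing20perf}, performance is lost because the nominal state is reset whenever this is feasible; optimizing the reset as in~\cite{koehler} removes that cause. The schemes compared in~\cite{geuss} use different tightenings, and the comparison in~\cite{calafiore} is numerical. The upper bounds on the average cost in~\cite{bartos,schiessl} are determined by a linear terminal controller.

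\subsubsection*{Contribution}
We consider linear systems with Gaussian disturbances and quadratic cost.
\begin{itemize}
\item In a two-state problem with a sufficiently slow disturbance, optimizing the initial state is strictly harmful for every nontrivial set of interpolation factors, every fixed penalty, and every horizon. For suitable parameters, the ranking in~\cite{koehler} is fully reversed, with arbitrarily large ratios (Thm.~\ref{thm:reversal}).
\item Every problem with positive definite cost and compact nominal constraints around the origin can be extended by two states and one input such that interpolation loses almost all improvement over the tube controller, while indirect feedback keeps its own (Thm.~\ref{thm:universal}). The attainable pairs of normalized costs are dense in the unit square (Cor.~\ref{cor:square}).
\item For bounded nominal corrections and a contractive terminal set, we give an interpolating SMPC scheme that is provably no worse on average than indirect feedback (Thm.~\ref{thm:remedy}). It uses the same tightening, but its cost requires conditional expectations along the indirect feedback loop.
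\end{itemize}
The last result combines three known tools: policy improvement by rollout~\cite{bertsekas}, interpolation between controllers~\cite{bacic}, and robust constraint tightening~\cite{chisci}. None of our results contradicts a proposition in~\cite{koehler}.

\subsubsection*{Outline}
Section~\ref{sec:setup} introduces the setup. Section~\ref{sec:analysis} analyzes the existing schemes and Section~\ref{sec:remedy} presents the new one. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} contain a discussion and the conclusion. Two proofs are given in the appendix.

\subsubsection*{Notation}
We write $\mathbb{I}_{[a,b]}$ for the integers in $[a,b]$, $\oplus$ and $\ominus$ for the Minkowski sum and Pontryagin difference, $t_+=\max\{t,0\}$, and $\mathrm{sat}_\mu$ for the projection onto $[-\mu,\mu]$. The variable $G$ is standard normal. For a polyhedron $\mathcal{S}=\{y\,|\,Sy\leq h\}$ containing $0$ and $\gamma\geq0$, we set $\gamma\mathcal{S}=\{y\,|\,Sy\leq\gamma h\}$. The average of a process $Y$ is
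$\avg{Y}=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\expect{Y(k)}$.

\section{Problem setup and SMPC formulations}
\label{sec:setup}
\subsection{Setup}
The system is
\begin{align}
\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\quad x(0)=0,
\end{align}
with i.i.d.\ disturbances $w(k)\sim\mathcal{N}(0,\Sigma_{\mathrm{w}})$, $\Sigma_{\mathrm{w}}\succ0$. Given a polyhedron $\mathcal{Z}$ and $p\in(0,1)$, we require
\begin{align}
\label{eq:cc}
\prob{(x(k),u(k))\in\mathcal{Z}}\geq p,\quad k\geq0.
\end{align}
The stage cost $\ell$ is a positive semidefinite quadratic form in $(x,u)$, and $\ell(k):=\ell(x(k),u(k))$. The tube gain $K$ makes $A_K=A+BK$ Schur. The terminal cost $\Vf(x)=x^\top Px$ solves $\Vf(A_Kx)=\Vf(x)-\ell(x,Kx)$. The average cost of $u=Kx$ is $J_K=\mathrm{tr}(P\Sigma_{\mathrm{w}})$.

Let $\hat e(k+1)=A_K\hat e(k)+w(k)$, $\hat e(0)=0$. Throughout, we use the design of~\cite{koehler} with a time-invariant tightening.
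\begin{assumption}
\label{ass:standing}
The set $\mathcal{R}$ is convex and symmetric, with $\prob{\hat e(k)\in\mathcal{R}}\geq p$ for all $k$. The tightened set is $\Zb=\mathcal{Z}\ominus(\mathcal{R}\times K\mathcal{R})$. The polyhedron $\Xf$ contains $0$, and every $z\in\Xf$ satisfies $A_Kz\in\Xf$ and $(z,Kz)\in\Zb$.
\end{assumption}
Any polyhedron $\Zb$ arises in this way, by taking a large box $\mathcal{R}$ and $\mathcal{Z}=\Zb\oplus(\mathcal{R}\times K\mathcal{R})$. Hence, a problem may be specified through $\Zb$.

\subsection{SMPC with an optimized initial state}
All controllers in this paper causally choose a factor $\lambda(k)\in[0,1]$ and a correction $c(k)$, and set
\begin{subequations}
\label{eq:loop}
\begin{align}
z(k)&=(1-\lambda(k))z^-(k)+\lambda(k)x(k),\\
u(k)&=Kx(k)+c(k),\\
z^-(k+1)&=A_Kz(k)+Bc(k),\quad z^-(0)=0.
\end{align}
\end{subequations}
We call the step from $z^-(k)$ to $z(k)$ a \emph{reset}. The error $e^-=x-z^-$ obeys
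\begin{align}
\label{eq:error}
e^-(k+1)=(1-\lambda(k))A_Ke^-(k)+w(k).
\end{align}

Let $\Lambda\subseteq[0,1]$ be closed with $0\in\Lambda$, and let $\psi\geq0$ be a continuous penalty on $[0,1]$ with $\psi(0)=0$. For a horizon $N\geq1$, consider
\begin{subequations}
\label{eq:MPC}
\begin{align}
\min_{\mathbf{c},\,\lambda\in\Lambda}\ &\mathcal{J}_N(x(k),\mathbf{c})+\psi(\lambda)\\
\text{s.t. }&z_0=(1-\lambda)z^-(k)+\lambda x(k),\\
&z_{i+1}=A_Kz_i+Bc_i,\quad z_N\in\Xf,\\
&(z_i,Kz_i+c_i)\in\Zb,\quad i\in\mathbb{I}_{[0,N-1]},
\end{align}
\end{subequations}
where
\[
\mathcal{J}_N(x,\mathbf{c})=\sum_{i=0}^{N-1}\ell(\bar x_i,K\bar x_i+c_i)+\Vf(\bar x_N)
\]
with $\bar x_0=x$, $\bar x_{i+1}=A_K\bar x_i+Bc_i$. A minimizer gives $\lambda(k)=\lambda^\star$ and $c(k)=c_0^\star$. Ties may be broken by any measurable causal rule, possibly randomized.

For $\Lambda=[0,1]$, this is the scheme of~\cite{koehler} with nominal input $v_i=Kz_i+c_i$ and a constant removed from the cost. There, $\psi$ is zero or quadratic. We write $J_\Lambda=\avg{\ell}$, and $\Jind$, $\Jcase$, $\Jint$ for $\Lambda=\{0\}$, $\{0,1\}$, $[0,1]$, respectively.

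\subsection{Known guarantees}
\begin{proposition}
\label{prop:known}
(adapted from \cite[Props.~2--5]{koehler})
(i) Any causal controller~\eqref{eq:loop} with $(z(k),Kz(k)+c(k))\in\Zb$ for all $k$ satisfies~\eqref{eq:cc}.
(ii) Problem~\eqref{eq:MPC} is feasible for all $k$, and $J_\Lambda\leq J_K$.
\end{proposition}
The proofs in~\cite{koehler} apply unchanged. For (i), consider $A_K^{k-j}e^-(j)+\sum_{i=j}^{k-1}A_K^{k-1-i}w(i)$. Conditionally on the past, multiplying the first term by $1-\lambda(j)$ cannot lower the probability of $\mathcal{R}$, by Anderson's inequality~\cite{anderson}. Doing this for $j=0,\dots,k$ turns $\hat e(k)$ into $x(k)-z(k)$. Part (ii) only uses the shifted solution with $\lambda=0$.

We also need a standard identity. By the choice of $\Vf$,
\[
\ell(x,Kx+c)+\Vf(A_Kx+Bc)-\Vf(x)=c^\top Wc+2c^\top Hx
\]
for some matrices $W\succeq0$ and $H$. If $\expect{\|x(k)\|^2}$ is bounded, summation gives
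\begin{align}
\label{eq:identity}
\avg{\ell}=J_K+\avg{c^\top Wc+2c^\top Hx}.
\end{align}

\section{Closed-loop analysis}
\label{sec:analysis}
A reset can only move the nominal state towards the measurement, so the controller cannot undo it at will. We first quantify this for a slow state (Sec.~\ref{sec:budget}). We then apply the result to a two-state problem (Sec.~\ref{sec:reversal}) and to general plants (Sec.~\ref{sec:universal}).

\subsection{Resets of a slow state}
\label{sec:budget}
Suppose one component of the state obeys
\begin{align}
\label{eq:slow}
\xi(k+1)=a\xi(k)+\sigma\sqrt{1-a^2}\,G_1(k),
\end{align}
with $a\in(0,1)$, $\sigma>0$, and i.i.d.\ standard normal $G_1(k)$. Suppose also that $\Zb$ confines its nominal value to $[-\mu,\mu]$. Let $\zeta^-(k)$ and $\zeta(k)$ be this value before and after the reset. Define the reset size and the remaining distance by
\[
r(k)=|\zeta(k)-\zeta^-(k)|,\quad D(k)=|\mathrm{sat}_\mu(\xi(k))-\zeta^-(k)|.
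\]
Further, let $\nu(k)=(1-a)\mu+|\xi(k+1)-\xi(k)|$ and
\[
\Delta=(1-a)\mu+\sigma\sqrt{2(1-a)}.
\]
\begin{lemma}
\label{lem:budget}
For any controller as in Proposition~\ref{prop:known}(i),
\begin{align}
\label{eq:drift}
|D(k+1)-D(k)+r(k)|\leq\nu(k).
\end{align}
Moreover, $\expect{\nu(k)}\leq\Delta$ and $\avg{r}\leq\Delta$.
\end{lemma}
\begin{proof}
Both $\zeta^-(k)$ and $\zeta(k)$ lie in $[-\mu,\mu]$, and $\zeta(k)$ lies between $\zeta^-(k)$ and $\xi(k)$. Hence, $|\mathrm{sat}_\mu(\xi(k))-\zeta(k)|=D(k)-r(k)$. Together with $\zeta^-(k+1)=a\zeta(k)$, this gives~\eqref{eq:drift}. The increment of $\xi$ has zero mean and variance at most $(1-a)^2\sigma^2+(1-a^2)\sigma^2=2(1-a)\sigma^2$, so $\expect{\nu(k)}\leq\Delta$. The last claim follows by summing~\eqref{eq:drift} and using $0\leq D\leq2\mu$.
\end{proof}
Since $\Delta\to0$ as $a\to1$, resets of a slow state must be small on average. An optimizer that resets whenever it sees a gain will therefore drive $\zeta$ to a position where no further reset is possible.

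\subsection{Reversal of the ranking}
\label{sec:reversal}
Let $x=(\xi,f)$, where $\xi$ follows~\eqref{eq:slow} and $f(k+1)=G_2(k)$ is independent standard white noise. Let $\prob{|G|\leq q}=p$, $b=\sigma q+\mu$, and
\begin{align}
\label{eq:example}
\begin{split}
\ell(x,u)&=(u-f)^2,\\
\mathcal{Z}&=\{|\xi|\leq b,\ |\xi+u|\leq b,\ |u|\leq2\mu\}.
\end{split}
\end{align}
One may think of an inverter that tracks a fast request $f$ and shares a line with a slow load $\xi$. We take $K=0$, the only tube gain that keeps the input bound hard, and $\mathcal{R}=[-\sigma q,\sigma q]\times\mathbb{R}$, which gives the smallest time-invariant tightening. Then
\[
\Zb=\{|\zeta|\leq\mu,\ |\zeta+v|\leq\mu\},
\]
and we use the largest terminal set, $\Xf=\{|\zeta|\leq\mu\}$. Define
\[
\varphi(\zeta,f)=(|\zeta+f|-\mu)_+^2,\qquad F(\zeta)=\expect{\varphi(\zeta,G)}.
\]
The function $F$ is even and strictly convex. For $|\zeta|\leq\mu$, we have $\varphi\leq f^2$ and $|\partial_\zeta\varphi|\leq2|f|$. Thus, $F$ is at most $1$ and $2$-Lipschitz on $[-\mu,\mu]$.

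\begin{theorem}
\label{thm:reversal}
Consider problem~\eqref{eq:example}, and fix $\mu,\sigma>0$, $\Lambda\neq\{0\}$, and $\psi$. Then $J_K=1$, $\Jind=F(0)$, and, uniformly in the horizon and the tie-breaking rule,
\begin{align}
\label{eq:limit_all}
\liminf_{a\to1}J_\Lambda&\geq\expect{F\big(\sigma G\,\one_{\{|\sigma G|\leq\mu\}}\big)}>\Jind,\\
\label{eq:limit_int}
\lim_{a\to1}\Jint&=\expect{F(\mathrm{sat}_\mu(\sigma G))}.
\end{align}
If $\sigma=\mu\geq1$, then
\begin{align}
\label{eq:orders}
\begin{aligned}
\Jind&\leq e^{-\mu^2/2},&\liminf_{a\to1}J_\Lambda&\geq\tfrac{1}{30\mu},\\
\Jcase&\leq5\mu^{-1/6}+e^{-\mu/2},&\lim_{a\to1}\Jint&\geq0.15.
\end{aligned}
\end{align}
In particular, $J_\Lambda/\Jind$ is unbounded, and $\Jcase/\Jind$ and $\Jint/\Jcase$ can be arbitrarily large in the same problem.
\end{theorem}
\begin{proof}
\textbf{Part I: Reduction.}
The predicted mean of $f$ is zero for $i\geq1$, and $c_i=0$, $i\geq1$, is feasible whenever $|\zeta(k)|\leq\mu$. Hence, for every $N$, Problem~\eqref{eq:MPC} minimizes
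\[
\varphi(\zeta,f(k))+\psi(\lambda),\quad\zeta=(1-\lambda)\zeta^-(k)+\lambda\xi(k),
\]
over $\lambda\in\Lambda$ with $|\zeta|\leq\mu$. The realized cost is $\ell(k)=\varphi(\zeta(k),f(k))$. For $\Lambda=\{0\}$, we have $\zeta\equiv0$, so $\Jind=F(0)$. Clearly, $J_K=1$.

As $\lambda=0$ is feasible,
\[
0\leq\varphi(\zeta^-(k),f(k))-\ell(k)\leq2|f(k)|\,r(k).
\]
The variable $f(k)$ is independent of $(\xi(k),\zeta^-(k))$. By the Cauchy--Schwarz inequality, $r\leq2\mu$, and Lemma~\ref{lem:budget},
\begin{align}
\label{eq:cost_F}
0\leq\avg{F(\zeta^-)}-J_\Lambda\leq2\sqrt{2\mu\Delta}.
\end{align}

\textbf{Part II: Drift of the nominal state.}
Let $\bar\lambda=\max\Lambda>0$ and $\bar\psi=\max\psi$. Let $\mathcal{E}(k)$ be the sure event if $\Lambda=[0,1]$, and $\mathcal{E}(k)=\{|\xi(k)|\leq\mu\}$ otherwise. On $\mathcal{E}(k)$, a reset of size $\bar\lambda D(k)$ is feasible.

Fix $t>0$ and let $D(k)>0$. Suppose that $|f(k)|\geq2\mu+t$ and that $f(k)$ and $\xi(k)-\zeta^-(k)$ have opposite signs. Given $(\xi(k),\zeta^-(k))$, this has probability $\pi_t=\prob{G\geq2\mu+t}$ for $k\geq1$. On all of $[-\mu,\mu]$, the function $\varphi(\cdot,f(k))$ then decreases at rate at least $2t$ in the direction of the reset. On $\mathcal{E}(k)$, optimality therefore gives $r(k)\geq\bar\lambda D(k)-\bar\psi/(2t)$. Taking expectations and applying Lemma~\ref{lem:budget} yields
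\[
\bar\lambda\avg{D\one_{\mathcal{E}}}\leq\Delta/\pi_t+\bar\psi/(2t).
\]
Letting $a\to1$ and then $t\to\infty$ shows that $\avg{D\one_{\mathcal{E}}}\to0$.

On $\mathcal{E}(k)$, the values $F(\zeta^-(k))$ and $F(\mathrm{sat}_\mu(\xi(k)))$ differ by at most $2D(k)$. Outside $\mathcal{E}(k)$, we use $F(\zeta^-(k))\geq F(0)$. Since $\xi(k)$ converges in law to $\sigma G$, \eqref{eq:cost_F} implies \eqref{eq:limit_all} and~\eqref{eq:limit_int}. The strict inequality holds because $0$ is the only minimizer of $F$.

\textbf{Part III: The case $\sigma=\mu\geq1$.}
Let $\phi$ be the standard normal density. From $\phi(\mu+t)\leq e^{-\mu^2/2}\phi(t)$, $t\geq0$, we get
\begin{align}
\label{eq:tail}
F(0)=\expect{(|G|-\mu)_+^2}\leq e^{-\mu^2/2}.
\end{align}
For $|\zeta|\geq\mu-1$, we have $F(\zeta)\geq\expect{(G-1)_+^2}>0.075$. Moreover, $\prob{1-1/\mu\leq|G|\leq1}\geq2\phi(1)/\mu>0.48/\mu$. With~\eqref{eq:limit_all}, this gives the bound on $J_\Lambda$. The bound on $\Jint$ follows from $F(\mu)\geq1/2$ and $\prob{|G|\geq1}>0.317$. The bound on $\Jcase$ is proved in Appendix~\ref{app:case}. The final claim follows by taking $\mu$ large and then $a$ close to $1$.
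\end{proof}
The effect does not need large margins. For $\sigma=\mu=2$, we have $\Jind<0.012$, while the limit of $\Jint$ exceeds $0.158$.

The mechanism is as follows. If the request hits one side of the constraint, a reset may shift the admissible input interval and remove the saturation. The shift uses up margin on the other side. Problem~\eqref{eq:MPC} assigns no cost to this, because the predicted mean of $f$ is zero. The shifts all point towards $\xi$ and accumulate.

\subsection{General plants}
\label{sec:universal}
\begin{definition}
A problem is \emph{regular} if $\ell$ is positive definite and $\Zb$, $\Xf$ are compact and contain the origin in their interior.
\end{definition}
We extend a regular problem by the states $\xi,f$ of Section~\ref{sec:reversal}, driven by noise independent of $w$, and by an input $u_f$. The input $u_f$ does not enter the dynamics, and all new entries of the tube gain are zero. For $\eta>0$, the new stage cost is $\ell(x,u)+\eta(u_f-f)^2$. The new tightened set and terminal set are
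\begin{align*}
&\{|\zeta|\leq1,\ |z_f|\leq1,\ (z,v)\in(1-|\zeta|)\Zb,\ |v_f-z_f|\leq1\},\\
&\{|\zeta|\leq1,\ |z_f|\leq1,\ z\in(1-|\zeta|)\Xf\}.
\end{align*}
Both are polytopes with the origin in their interior, and they satisfy Assumption~\ref{ass:standing}. Primes denote average costs of the extended problem.

\begin{theorem}
\label{thm:universal}
Fix a regular problem, a horizon $N$, a penalty $\psi(\lambda)=\beta\lambda^2$ with $\beta\geq0$, and $\eta>0$. There exist $\sigma>0$ and $a_0<1$ such that the following holds for all $a\in(a_0,1)$ and all tie-breaking rules. Indirect feedback generates the same trajectory $(x,u)$ in the original and the extended problem, and
\[
\Jind\leq\Jind'\leq\Jind+\eta,\quad J_K-\eta\leq\Jint'\leq J_K'=J_K+\eta.
\]
\end{theorem}
The proof is given in Appendix~\ref{app:universal}. It shows that whenever the plant is close to the origin, an arbitrarily small incentive suffices to make the optimizer give up almost the whole nominal constraint set.

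\begin{corollary}
\label{cor:square}
Let $\psi=0$ and fix $N$. The pairs $(\Jind,\Jint)/J_K$ attained by problems with $J_K>0$ are dense in $[0,1]^2$.
\end{corollary}
\begin{proof}
All pairs lie in the square by Proposition~\ref{prop:known}. Consider the scalar system $A=B=K=0$, $\Sigma_{\mathrm{w}}=1$, with $\ell=(u-x)^2+\kappa x^2$ and $\kappa>0$. Then $J_K=1+\kappa$. The number $\alpha=\expect{(|G|-\mu)_+^2}$ takes every value in $(0,1)$ as $\mu>0$ varies.

First, let $\Zb=\{|v-3z|\leq\mu\}$ and $\Xf=\{|3z|\leq\mu\}$. Then $\Jind=\alpha+\kappa$, while $\lambda=1/3$ allows $u=x$, so $\Jint=\kappa$. Varying $\alpha$ and $\kappa$ covers the open triangle below the diagonal.

Second, let $\Zb=[-1,1]\times[-\mu,\mu]$ and $\Xf=[-1,1]$. This problem is regular, with $\Jind=\alpha+\kappa$. For small $\kappa$ and $\eta$, Theorem~\ref{thm:universal} gives pairs arbitrarily close to $(\alpha,1)$. Now append an independent standard white noise state $x''$ and an input $u''$, both unconstrained, with zero gain and cost $\theta(u''-x'')^2$. Both schemes choose $u''=x''$ and are otherwise unaffected, while $J_K$ grows by $\theta$. This multiplies the pair by an arbitrary factor in $(0,1)$, which covers the upper triangle.
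\end{proof}

\section{Proposed SMPC formulation}
\label{sec:remedy}
The loss arises because Problem~\eqref{eq:MPC} predicts that no further re-optimization will take place, so unused margin has no value. We replace this prediction by a gradual return to the indirect feedback loop. The margin is then priced by the use that this loop would make of it.

\subsection{A second interpolation}
The \emph{baseline} is any deterministic causal controller~\eqref{eq:loop} with $\lambda\equiv0$ whose nominal trajectory stays in $\Zb$, e.g., indirect feedback SMPC. Its variables carry a hat, with $\hat y=(\hat x,\hat u)$ and $\hat\ell(k)=\ell(\hat y(k))$. Since $w(k)$ can be recovered from~\eqref{eq:sys}, the baseline can be run in the background on the true disturbances.

\begin{assumption}
\label{ass:contractive}
The correction $v-Kz$ is bounded on $\Zb$. A polytope $\mathcal{W}$ contains $\hat z(k)$ for all $k$. The constant $\rho<1$ exceeds the spectral radius of $A_K$, and
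\begin{align}
\label{eq:contractive}
A_K\Xf\oplus\{(\rho-1)\omega\,|\,\omega\in\mathcal{W}\}\subseteq\rho\Xf.
\end{align}
\end{assumption}
This holds for regular problems with $A_K\Xf\subseteq\rho_0\Xf$, $\rho_0<1$. Indeed, let $\mathcal{W}$ be the projection of $\Zb$ onto the states and let $-\mathcal{W}\subseteq\kappa\Xf$. Then any $\rho\in[\frac{\rho_0+\kappa}{1+\kappa},1)$ is admissible.

We introduce a share $\gamma\in[0,1]$ of the constraint set that is withdrawn from the baseline, and plan the corrections
\[
c(k+i)=(1-\gamma\rho^i)\,\hat c(k+i)+d_i,\quad i\geq0,
\]
where $d_i=0$ for $i\geq N$. Under this plan, the deviation from the baseline is $\tilde y_i=(\delta_i,K\delta_i+\tilde c_i)$, where
\begin{align*}
\tilde c_i&=d_i-\gamma\rho^i\hat c(k+i),\\
\delta_{i+1}&=A_K\delta_i+B\tilde c_i,\quad\delta_0=x(k)-\hat x(k).
\end{align*}
With $\mathbb{E}_k$ denoting the expectation given the information at time $k$, the predicted excess cost is
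\begin{align}
\label{eq:Phi}
\Phi_k(\mathbf{d},\gamma)=\mathbb{E}_k\sum_{i=0}^\infty\big[\ell(\hat y(k+i)+\tilde y_i)-\hat\ell(k+i)\big].
\end{align}
The proposed problem is
\begin{subequations}
\label{eq:new}
\begin{align}
\min_{\mathbf{d},\lambda,\gamma}\ &\Phi_k(\mathbf{d},\gamma)\quad\text{s.t. }\lambda,\gamma\in[0,1],\\
&s_0=(1-\lambda)z^-(k)+\lambda x(k)-(1-\gamma)\hat z(k),\\
&s_{i+1}=A_Ks_i+Bd_i-\gamma\rho^i(1-\rho)\omega_i,\\
\label{eq:new_con}
&(s_i,Ks_i+d_i)\in\gamma\rho^i\Zb,\quad s_N\in\gamma\rho^N\Xf,\\
&\text{for all }\omega_0,\dots,\omega_{N-1}\in\mathcal{W},\ i\in\mathbb{I}_{[0,N-1]}.\nonumber
\end{align}
\end{subequations}
We apply~\eqref{eq:loop} with $\lambda(k)=\lambda^\star$ and $c(k)=(1-\gamma^\star)\hat c(k)+d_0^\star$.

The deviation $\tilde y_i$ is affine in $(\mathbf{d},\gamma)$, so $\Phi_k$ is a convex quadratic. In each inequality of~\eqref{eq:new_con}, the worst case over the $\omega_i$ contributes $\gamma$ times a constant that can be computed offline. Hence, \eqref{eq:new} is a quadratic program (QP) with one more variable than~\eqref{eq:MPC} and, apart from the bounds on $\gamma$, the same number of inequalities. Setting $\gamma=\rho=1$ recovers the constraints of~\cite{koehler}.

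\subsection{Closed-loop guarantees}
The \emph{candidate} at time $k+1$ is $\lambda=0$, $\gamma=\rho\gamma^\star$, $d_i=d^\star_{i+1}$, built from the solution at time $k$. At $k=0$, the candidate is zero. Let $\Phi_k^{\mathrm{c}}$ be its cost and let $\Gamma(k)=\Phi_k^{\mathrm{c}}-\Phi_k(\mathbf{d}^\star,\gamma^\star)$ be the predicted gain from optimizing.

\begin{theorem}
\label{thm:remedy}
Let Assumption~\ref{ass:contractive} hold. There is a constant $C$, depending only on the problem and design data, such that:

(i) Problem~\eqref{eq:new} is feasible for all $k$, and the closed loop satisfies~\eqref{eq:cc}.

(ii) We have $\Gamma(k)\geq0$ and, for all $T$,
\begin{align}
\label{eq:dominance}
\Big|\sum_{k=0}^{T-1}\expect{\ell(k)-\hat\ell(k)+\Gamma(k)}\Big|\leq C.
\end{align}
In particular, $\avg{\ell}\leq\avg{\hat\ell}$.

(iii) Suppose the sum in~\eqref{eq:Phi} is truncated after $L$ terms, and $\mathbb{E}_k$ is replaced by the mean over $M$ independent simulated continuations of the baseline. Then (i) remains true and $\avg{\ell}\leq\avg{\hat\ell}+C(M^{-1/2}+\rho^L)$.
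\end{theorem}
\begin{proof}
\textbf{Part I.}
The candidate at $k=0$ is feasible. Given a feasible solution at time $k$, \eqref{eq:loop} yields
\[
z^-(k+1)=(1-\gamma^\star)\hat z(k+1)+A_Ks_0+Bd_0^\star.
\]
The initial value of the candidate at time $k+1$ is therefore
\begin{align*}
s_0'&=z^-(k+1)-(1-\rho\gamma^\star)\hat z(k+1)\\
&=A_Ks_0+Bd_0^\star-\gamma^\star(1-\rho)\hat z(k+1).
\end{align*}
This equals $s_1$ for $\omega_0=\hat z(k+1)\in\mathcal{W}$. Thus, every trajectory $s_0',\dots,s_{N-1}'$ of the candidate is a trajectory $s_1,\dots,s_N$ of the previous solution, and the constraints for $i\leq N-2$ are inherited. Since $s_{N-1}'\in\gamma^\star\rho^N\Xf$, the constraint for $i=N-1$ follows from Assumption~\ref{ass:standing}, and the terminal constraint follows from~\eqref{eq:contractive}. This proves recursive feasibility. Furthermore,
\begin{align*}
&(z(k),Kz(k)+c(k))\\
&=(1-\gamma^\star)(\hat z(k),K\hat z(k)+\hat c(k))+(s_0,Ks_0+d_0^\star)
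\end{align*}
lies in $\Zb$, so Proposition~\ref{prop:known}(i) gives~\eqref{eq:cc}. This part does not depend on the cost.

\textbf{Part II.}
By Assumption~\ref{ass:contractive}, $c$ and $\hat c$ are bounded, and all feasible $(\mathbf{d},\gamma)$ lie in a fixed compact set. The difference $x-\hat x$ is the response of a stable system to $c-\hat c$, so it is bounded. Likewise, $\hat z$ is bounded, so $\hat x=\hat z+\hat e$ has bounded second moments. As $\rho$ exceeds the spectral radius of $A_K$, we have $\|\tilde y_i\|\leq C_1\rho^i$. Hence, the $i$-th term in~\eqref{eq:Phi} is at most $C_2\rho^i(1+\|\hat x(k+i)\|)$ in absolute value. The series converges, and $\expect{|\Phi_k^{\mathrm{c}}|}$ is bounded in $k$.

The first term of $\Phi_k(\mathbf{d}^\star,\gamma^\star)$ is $\ell(k)-\hat\ell(k)$. The remaining terms describe the same deviations as the candidate at time $k+1$. By the tower property,
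\[
\Phi_k^{\mathrm{c}}-\Gamma(k)=\ell(k)-\hat\ell(k)+\mathbb{E}_k\Phi_{k+1}^{\mathrm{c}}.
\]
Summing with $\Phi_0^{\mathrm{c}}=0$ gives~\eqref{eq:dominance}. Optimality gives $\Gamma(k)\geq0$.

\textbf{Part III.}
The derivation of~\eqref{eq:dominance} applies to any feasible choice of $(\mathbf{d}^\star,\lambda^\star,\gamma^\star)$. Let $\epsilon(k)$ be the largest difference between $\Phi_k$ and its estimate on the above compact set. Minimizing the estimate ensures $\Gamma(k)\geq-2\epsilon(k)$. Both functions are quadratics with a fixed number of coefficients. As in Part~II, the $i$-th term of each coefficient has root mean square at most $C_3\rho^i$. Truncation therefore changes a coefficient by $O(\rho^L)$ in mean, and averaging $M$ conditionally independent samples changes it by $O(M^{-1/2})$. Thus, $\expect{\epsilon(k)}=O(M^{-1/2}+\rho^L)$ uniformly in $k$, which proves (iii).
\end{proof}
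By~\eqref{eq:dominance}, every gain predicted by Problem~\eqref{eq:new} is realized in expectation relative to the baseline. For Problem~\eqref{eq:MPC}, Theorem~\ref{thm:reversal} rules out such a statement.

\section{Discussion and comparison}
\label{sec:discussion}
\subsubsection{The proposed scheme in the two-state problem}
In problem~\eqref{eq:example}, take indirect feedback as the baseline, $\mathcal{W}=\{0\}$, and $\rho\in(a,1)$. Assumption~\ref{ass:contractive} holds. Suppose that $\xi(k)\geq\mu$ and $f(k)\leq-2\mu-t$. Then $\gamma=1$, $\zeta(k)=\mu$, $\mathbf{d}=(-2\mu,0,\dots,0)$ is feasible. The input of the candidate is at least $-(1+a)\mu$, so this choice lowers the first term of~\eqref{eq:Phi} by at least $2t(1-a)\mu$. The expected sum of the other terms is bounded independently of $t$. For large $t$, we thus have $\Gamma(k)\geq1$ on an event whose probability has a positive limit as $k\to\infty$. By~\eqref{eq:dominance}, the proposed scheme with exact expectations is strictly better than indirect feedback. For $a$ close to $1$, it is hence strictly better than all three existing schemes.

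\subsubsection{Scope of the negative results}
The cost in~\eqref{eq:example} has a cross term, which is absent in~\cite{koehler}. It can be removed by adding an unconstrained state $x_3(k+1)=u(k)-f(k)+w_3(k)$ and using $\ell=x_3^2$. The minimizers are unchanged, and all average costs grow by the variance of $w_3$, which may be arbitrarily small.

Lack of controllability is not the cause either. One can add inputs that act directly on $\xi$ and $f$, with zero gain and a positive definite cost. They only influence predicted stages whose cost is already zero, so they are never used.

Three restrictions should be kept in mind. First, the results concern slow disturbances, and the required $a$ depends on the penalty. Second, the terminal sets have nonempty interior; in~\eqref{eq:example}, $\Xf=\{0\}$ would disable all resets. Third, no loss in average cost occurs if $K$ is the unconstrained optimal gain of a regular problem. Then $H=0$, and \eqref{eq:identity} and Proposition~\ref{prop:known} give $J_\Lambda=J_K$ for every $\Lambda$.

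\subsubsection{Scope of the proposed scheme}
Theorem~\ref{thm:remedy} compares the scheme with a baseline that never resets. It does not claim that the scheme always matches $\Jint$. The scheme also needs more computation than~\eqref{eq:MPC}, since the sampled version evaluates the baseline about $ML$ times per step. These evaluations affect only the cost, so their accuracy has no bearing on feasibility or on the chance constraints.

\section{Conclusion}
\label{sec:conclusion}
For linear systems with Gaussian disturbances, a less restrictive initial state constraint does not imply a lower closed-loop cost, even up to a constant factor. Beyond the common bound by the tube controller, the average costs of interpolation and indirect feedback satisfy no general relation. The cause is that resets consume margin that the usual cost does not value. Under Assumption~\ref{ass:contractive}, one more interpolation variable and a cost that accounts for this margin give an SMPC scheme that keeps the tightening of~\cite{koehler} and, up to a quantified sampling error, is on average no worse than indirect feedback. Whether the same guarantee can be obtained without simulating the baseline, while retaining most of the benefit of resets, remains open.

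\appendix
\subsection{Bound on the case distinction in Theorem~\ref{thm:reversal}}
\label{app:case}
Let $\sigma=\mu\geq1$, $t=\sqrt\mu$, and $h=\mu^{5/6}$. For $\Lambda=\{0,1\}$, we have $\zeta^-(k)=a^j\xi(k-j)$ with $|\xi(k-j)|\leq\mu$. Here, $k-j<k$ is the last time with $\lambda=1$, or zero if there is none. Hence,
\[
\xi(k)-\zeta^-(k)=S_j:=\sum_{i=0}^{j-1}a^i\sigma\sqrt{1-a^2}\,G_1(k-1-i).
\]
If $|\zeta^-(k)|>\mu-t$, then $a^j>1-t/\mu$. For every deterministic $j$ in this range, $S_j$ has variance $\mu^2(1-a^{2j})\leq2\mu t$. By Kolmogorov's inequality, the maximum of $|S_j|$ over this range exceeds $h$ with probability at most $2\mu t/h^2=2\mu^{-1/6}$.

If the maximum does not exceed $h$, then $|\zeta^-(k)|>\mu-t$ implies $\mu-t-h\leq|\xi(k)|\leq\mu+h$. As $k\to\infty$, the probability of the latter event tends to at most $(t+2h)/\mu\leq3\mu^{-1/6}$.

Finally, $F\leq1$ on $[-\mu,\mu]$. For $|\zeta|\leq\mu-t$, we have $F(\zeta)\leq\expect{(|G|-t)_+^2}\leq e^{-\mu/2}$ as in~\eqref{eq:tail}. With~\eqref{eq:cost_F}, this gives
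\[
\Jcase\leq\avg{F(\zeta^-)}\leq5\mu^{-1/6}+e^{-\mu/2}.
\]

\subsection{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}
The symbols $x,z,e^-,w,c,\ell,\mathcal{J}_N$ refer to the original plant. Lemma~\ref{lem:budget} is used with $\mu=1$.

The identity $J_K'=J_K+\eta$ is immediate, and $\Jint'\leq J_K'$ is Proposition~\ref{prop:known}. Under indirect feedback, $\zeta\equiv z_f\equiv0$, and the QP splits into the original strictly convex QP and a problem for $u_f$. The latter contributes between $0$ and $\eta$ on average. It remains to prove the lower bound on $\Jint'$.

The variables $z^-$, $z$, and $\mathbf{c}^\star$ are bounded. By~\eqref{eq:error},
\[
\expect{e^-(k)e^-(k)^\top}\preceq\sum_{i\geq0}A_K^i\Sigma_{\mathrm{w}}(A_K^i)^\top.
\]
Thus, $e^-$ and $x$ have bounded second moments, with bounds independent of $a$ and $\sigma$. Fix $\tau\in(0,1)$, and choose $E$ such that $\prob{\|e^-(k)\|>E}\leq\tau$ for all $k$.

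\textbf{Part I: Large resets near the origin.}
The unconstrained minimizer of $\mathcal{J}_N(x,\cdot)$ is linear in $x$. Hence, there is $\varepsilon>0$ such that, for $\|x\|,\|z_0\|\leq\varepsilon$, the nominal trajectory it generates lies in $\tau\Zb$ and ends in $\tau\Xf$. Choose $\Xi\geq7$ with $\beta/(\Xi-1)<\eta/3$, and define
\begin{align*}
\mathcal{S}(k)&=\{\|x(k)\|\leq\varepsilon,\ \|z^-(k)\|\leq\varepsilon\},\\
Y(k)&=\min\{(D(k)-\tau)_+,\ (|\xi(k)|-\Xi)_+\}.
\end{align*}
We claim that $r(k)\geq Y(k)$ on $\mathcal{S}(k)\cap\{2\leq|f(k)|\leq3\}$.

Assume $Y(k)>0$ and, by symmetry, $\xi(k)>\Xi$. Let $\lambda'$ be the factor that gives $\zeta(k)=1-\tau$. Then $0<\lambda'\leq2/(\Xi-1)\leq1/3$. Since $z_f=\lambda f(k)$, any feasible point with factor $\lambda\leq\lambda'$ has cost at least
\[
\min_{\mathbf{c}}\mathcal{J}_N(x(k),\mathbf{c})+\eta\big((1-\lambda)|f(k)|-1\big)^2+\beta\lambda^2.
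\]
On $[0,\lambda']$, the derivative of this expression is at most $-4\eta/3+2\beta\lambda'<0$. The bound is attained at $\lambda'$, because the unconstrained minimizer is feasible there and $\lambda'|f(k)|\leq1$. Thus, $\lambda^\star\geq\lambda'$ and $r(k)\geq D(k)-\tau$, which proves the claim.

The variable $f(k)$ is independent of $(Y(k),\one_{\mathcal{S}(k)})$. With $\pi_f=\prob{2\leq|G|\leq3}$, Lemma~\ref{lem:budget} gives
\begin{align}
\label{eq:Y_small}
\avg{Y\one_{\mathcal{S}}}\leq\Delta/\pi_f.
\end{align}

\textbf{Part II: Returns to the origin.}
For an even integer $L$ and $\omega\in(0,1]$, let
\[
\mathcal{Q}(k)=\{\|w(j)\|\leq\omega,\ |f(j+1)|\leq1,\ j\in\mathbb{I}_{[k,k+L-1]}\}.
\]
We show that $L$ and $\omega$ can be chosen independently of $a$ and $\sigma$ such that $\mathcal{Q}(k)$ and $\|e^-(k)\|\leq E$ imply $\mathcal{S}(j)$ for some $j\in\mathbb{I}_{[k,k+L-1]}$.

Under these conditions, \eqref{eq:error} gives
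\begin{align}
\label{eq:e_window}
\|e^-(j)\|\leq\|A_K^{j-k}\|E+\omega\sum_{i\geq0}\|A_K^i\|
\end{align}
for $j\in\mathbb{I}_{[k,k+L]}$. So $x(j)$ is bounded on this window, independently of $L$ and $\omega$.

Let $V(j)$ be the value of $\mathcal{J}_N$ at the minimizer at time $j$. At time $j+1$, take $\lambda=0$, the shifted corrections, and $u_f=f(j+1)$ followed by zeros. This is feasible and has no cost besides $\mathcal{J}_N$. Without the disturbance $w(j)$, its cost would be $V(j)-\ell(j)$. Since $\mathcal{J}_N$ is Lipschitz on bounded sets,
\[
0\leq V(j+1)\leq V(j)-\ell(j)+C_4\omega,\qquad V(k)\leq C_4,
\]
where $C_4$ depends only on $E$, $N$, and the original problem. Summing shows that some $j\in\mathbb{I}_{[k+L/2,k+L-1]}$ has $\ell(j)\leq2C_4(1/L+\omega)$. For large $L$ and small $\omega$, positive definiteness of $\ell$ gives $\|x(j)\|\leq\varepsilon/2$, and \eqref{eq:e_window} gives $\|e^-(j)\|\leq\varepsilon/2$. Hence, $\mathcal{S}(j)$ holds.

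\textbf{Part III: Loss of the constraint set.}
By~\eqref{eq:drift}, $|Y(j+1)-Y(j)|\leq r(j)+\nu(j)$. With Part~II, this implies
\begin{align*}
&Y(k)\,\one_{\{\|e^-(k)\|\leq E\}}\one_{\mathcal{Q}(k)}\\
&\quad\leq\sum_{j=k}^{k+L-1}\big[Y(j)\one_{\mathcal{S}(j)}+r(j)+\nu(j)\big].
\end{align*}
The event $\mathcal{Q}(k)$ is independent of the information at time $k$. Its probability $\pi_Q>0$ does not depend on $a$ or $\sigma$. By~\eqref{eq:Y_small} and Lemma~\ref{lem:budget},
\begin{align}
\label{eq:Y_all}
\avg{Y\one_{\{\|e^-\|\leq E\}}}\leq L\Delta(1/\pi_f+2)/\pi_Q.
\end{align}
Choose $\sigma$ such that $\prob{|\sigma G|<\Xi+2}\leq\tau$. Then choose $a_0$ such that the right-hand side of~\eqref{eq:Y_all} is at most $\tau$ for all $a>a_0$.

If $|\xi(k)|\geq\Xi+2$, then $1-|\zeta(k)|\leq D(k)\leq\tau+Y(k)$. In all cases, $1-|\zeta(k)|\leq1$. Therefore, $\avg{1-|\zeta|}\leq4\tau$.

Let $\bar c$ bound $\|v-Kz\|$ on $\Zb$. The extended constraints give $\|c(k)\|\leq\bar c\,(1-|\zeta(k)|)$, so $\avg{\|c\|^2}\leq4\tau\bar c^2$. By~\eqref{eq:identity} and the Cauchy--Schwarz inequality,
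\[
\Jint'\geq\avg{\ell}\geq J_K-4\bar c\,\|H\|\sqrt{\tau\sup_k\expect{\|x(k)\|^2}}.
\]
The supremum is bounded independently of $\tau$, $a$, and $\sigma$. A sufficiently small $\tau$ thus gives $\Jint'\geq J_K-\eta$.\hfill$\square$

\end{document}
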